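\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\def\R{\mathbb{R}}
\def\K{\mathbf{K}}
\def\E{\mathbb{E}}
\def\tr{\mathrm{tr}\,}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{The exact relaxation order for many random foxholes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hierarchy of Bugarin, Henrion and Lasserre optimizes a sum of rational
functions with one measure per term. On Shekel's foxholes it was reported to be
exact at a lower order in dimension 10 than in dimension 5. We ask how many
foxholes a given order can handle in dimension $n$. For $N$ narrow foxholes with
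random centres we find sharp thresholds for exactness as $n\to\infty$. They do
not depend on how narrow the foxholes are. Suppose that $n^{s-1}\ll N\ll n^s$
and that one foxhole is deeper than the others by a fixed factor. If the centres
are uniform in the feasible ball, the least exact order is $s+1$ with high
probability. If they lie at relative radius $\rho<1$, it is given by a Chebyshev
problem for incomplete polynomials and grows like $s/\rho$. For the second
relaxation we also find the threshold when $N$ is proportional to $n$.
\end{abstract}

\section{Introduction}

Let $\K:=\{x\in\R^n:1-\|x\|^2\geq0\}$ be the unit ball. We study the problem
\begin{equation}\label{pb}
f^*:=\max_{x\in\K}f(x),\qquad f:=\sum_{i=1}^N\frac1{q_i},\qquad
q_i(x):=\|x-a_i\|^2+c_i,
\end{equation}
with $a_i\in\K$ and $c_i>0$. The function $-f$ is Shekel's test function
\cite{ali}. Its $i$th {\it foxhole} has centre $a_i$ and depth $1/c_i$.

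Bugarin, Henrion and Lasserre \cite{bhl} write the optimization of a sum of
rational functions as a generalized moment problem (GMP) with one measure per
term, and derive a convergent hierarchy of semidefinite programming (SDP)
relaxations. At a fixed order the size of the SDP is linear in $N$, so the
method is useful to the extent that a low order can cope with many terms.
Section 4.5 of \cite{bhl} contains a curious observation on this point. Shekel's
benchmark is solved at order 3 when $n=5$, and already at order 2 when $n=10$.
Low orders suffice although the terms are sharply peaked, and the order goes
{\it down} as the dimension goes up.

One could look for an explanation in worst-case degree bounds. Guo, Wang and
Zheng \cite{gwz} identify the dual of the hierarchy and bound the order needed
for a given accuracy. For polynomial objectives, convergence is generically
finite \cite{nie}, the least exact order has an explicit bound \cite{huang}, and
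optimal rates are studied in \cite{rates}. These bounds do not improve with $n$,
and they deteriorate with the conditioning of the data, which in (\ref{pb}) is
arbitrarily bad for small $c_i$.

One could also turn to average-case results. Those of \cite{bks} concern random
polynomials in fixed dimension. In high dimension, sum of squares bounds for
$\sum_i\la a_i,x\ra^4$ with random $a_i$ are proved in \cite{barak}, where the
scale $N\approx n^2$ already appears. Neither work deals with several coupled
measures. To our knowledge, the least exact order of the hierarchy of \cite{bhl}
has not been determined for any random model.

Our aim is to determine it for (\ref{pb}). We take random centres of norm close
to $\rho$, and narrow foxholes of which one is $\tau$ times deeper than the
others. The optimum is then easy to locate by inspection, which makes the model
a good gauge of what the relaxations lose. We show that the relaxation of order
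$k=r+1$ is exact if $\tau$ is above a threshold $\Theta$, and overestimates
$f^*$ by the factor $\Theta/\tau$ if $\tau$ is below it, where
\[
\Theta=\frac1{E_{r,s}(\rho)}\quad\mbox{if }n^{s-1}\ll N\ll n^s,\ s\leq r,
\qquad\qquad
\Theta=\frac{r!\,N}{\rho^{2r}n^r}\quad\mbox{if }N\gg n^r .
\]
Here $A\ll B$ means $A/B\to0$, and $E_{r,s}(\rho)$ is the largest value at
$\rho^2$ of a polynomial of degree at most $r$ which maps $[0,1]$ into itself
and vanishes to order $s$ at the origin. Roughly speaking, the least exact order
is therefore $\log N/(\rho\log n)$, however narrow the foxholes are.

The proofs rest on polynomial partitions of unity that peak at the centres. On
an interval, such partitions go back to Fej\'er \cite{fejer}. We build ours from
the ``pretty good measurement'' of quantum information theory \cite{hw}, using
an inequality of Montanaro \cite{montanaro}. One of our lower bounds adapts the
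classical use of Gauss quadrature to bound the atoms of a measure with given
moments \cite{szego}; see \cite{li} for a recent use of that bound as a barrier
in robust learning.

Section \ref{sec-sdp} recalls the relaxations and introduces $E_{r,s}$. Sections
\ref{sec-lower} and \ref{sec-cert} are deterministic, and give lower bounds and
certificates respectively. Section \ref{sec-random} shows that the two match for
random centres; the main result is Theorem \ref{main}. Section \ref{sec-ex}
works out some examples.

\section{SDP relaxations}\label{sec-sdp}

\subsection{The hierarchy and its dual}

Let $\R[x]_j$ be the space of polynomials of degree at most $j$. Let $Q_j$ be
the cone of polynomials $\sigma_0+(1-\|x\|^2)\sigma_1$, where
$\sigma_0\in\R[x]_{2j}$ and $\sigma_1\in\R[x]_{2j-2}$ are sums of squares.
Throughout, $k=r+1$. For problem (\ref{pb}), the relaxation of order $k$ in
\cite[Section 2.2]{bhl} is the following problem in linear functionals $L_i$ on
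$\R[x]_{2k}$:
\begin{equation}\label{primal}
\begin{array}{rll}
f_k^*:=\sup&\sum_{i=1}^NL_i(1)\\[2pt]
\mbox{s.t.}&L_i\geq0\mbox{ on }Q_k,&i=1,\ldots,N,\\
&L_1(q_1)=1,\\
&L_i(q_ip)=L_1(q_1p),&p\in\R[x]_{2r},\ i=2,\ldots,N.
\end{array}
\end{equation}
One has $f_k^*\geq f^*$, and the relaxation is {\it exact} if equality holds.
The dual problem \cite{gwz} is
\begin{equation}\label{dual}
f_k^*=\min\Big\{\gamma\in\R\::\:\sum_{i=1}^Nh_i=\gamma,\quad
h_i\in\R[x]_{2r},\quad q_ih_i-1\in Q_k\Big\}.
\end{equation}
There is no duality gap and the minimum is attained, because the measures
$dx/(\mathrm{vol}(\K)\,q_i)$ on $\K$ are strictly feasible for (\ref{primal})
and the constants $h_i=1/c_i$ are feasible for (\ref{dual}). Feasible
polynomials satisfy $h_i\geq1/q_i>0$ on $\K$.

We write $p\preceq_jp'$ if $p'-p\in Q_j$, and use the following standard facts.
\begin{enumerate}
\item[(Q1)] $Q_iQ_j\subseteq Q_{i+j}$.
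\item[(Q2)] A polynomial of degree at most 2 which is nonnegative on $\K$ lies
in $Q_1$ (the S-lemma).
\item[(Q3)] If $P$ is univariate, of degree at most $j$ and nonnegative on
$[0,1]$, then $P(\|x\|^2)\in Q_j$ (the Markov--Luk\'acs theorem).
\item[(Q4)] A positive semidefinite quadratic form in polynomials is a sum of
squares. So is $\|V\|^2\|W\|^2-\la V,W\ra^2$ for polynomial vectors $V,W$.
\end{enumerate}

\subsection{A univariate extremal problem}

Let $1\leq s\leq r$ and $0<\rho\leq1$. Call $P\in\R[y]_{r-s}$ {\it admissible}
if $0\leq y^sP(y)\leq1$ on $[0,1]$, and define
\[
E_{r,s}(\rho):=\max\{\rho^{2s}P(\rho^2)\::\:P\mbox{ admissible}\}.
\]
Then $\rho^{2s}\leq E_{r,s}(\rho)\leq1$ and $E_{r,r}(\rho)=\rho^{2r}$. In the
variable $t=\sqrt y$ this is a problem about even polynomials. Our upper and
lower bounds will match because nothing is gained by dropping evenness.

\begin{lemma}\label{even}
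{\rm (a)} If $P$ is admissible and $y_0^sP(y_0)=1$ for some
$y_0\in[0,\rho^2]$, then $E_{r,s}(\rho)=1$.

{\rm (b)} If $p\in\R[t]_{2r}$ is divisible by $t^{2s}$ and $0\leq p\leq1$ on
$[-1,1]$, then $p(\rho)\leq E_{r,s}(\rho)$.
\end{lemma}

\begin{proof}
For (a), substitute $yy_0/\rho^2$ for $y$ in $y^sP(y)$.

For (b) we may assume $E_{r,s}(\rho)<1$. Let $P$ be optimal and $j:=r-s$. The
constraints $P(y)\geq0$ and $y^sP(y)\leq1$, $y\in[0,1]$, hold strictly for the
constant $1/2$. By the Kuhn--Tucker conditions and Carath\'eodory's theorem,
there are at most $j+1$ distinct nodes $y_l\in[0,1]$ and numbers
$\lambda_l\neq0$ with
\[
R(\rho^2)=\sum_l\lambda_lR(y_l),\qquad\forall R\in\R[y]_j,
\]
where $y_l^sP(y_l)=1$ if $\lambda_l>0$, and $P(y_l)=0$ if $\lambda_l<0$. Since
$0<E_{r,s}(\rho)<1$, the point $\rho^2$ is not a node. So there are exactly
$j+1$ nodes, and $\lambda_l$ is the value at $\rho^2$ of the $l$th Lagrange
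polynomial. Its sign is $(-1)^m$, where $m$ is the number of nodes strictly
between $\rho^2$ and $y_l$. If there were nodes to the left of $\rho^2$, the
nearest would have $\lambda_l>0$, contrary to (a). Hence
$\rho^2<y_0<\cdots<y_j$, and $y^sP(y)$ takes the values $1,0,1,\ldots$ at these
nodes.

The polynomial $R(t):=p(t)/t^{2s}-P(t^2)$ has degree at most $2j$ and satisfies
$(-1)^lR(\pm\sqrt{y_l})\leq0$. Interpolate it at the $2j+1$ points
$\pm\sqrt{y_l}$ other than $-\sqrt{y_j}$. By the same sign rule, the Lagrange
polynomial of $\pm\sqrt{y_l}$ has sign $(-1)^l$ at $\rho$. Thus $R(\rho)\leq0$.
\end{proof}

\section{Lower bounds on the relaxations}\label{sec-lower}

In this section the centres are arbitrary points of norm close to $\rho$, and
only the nonnegativity of the $h_i$ is used.

\begin{theorem}\label{lower}
Fix $r\geq1$ and $\rho\in(0,1]$, and let $n,N\to\infty$. Let
$a_2,\ldots,a_N\in\K$ satisfy $\max_i|\,\|a_i\|-\rho\,|\to0$. Let
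$h_2,\ldots,h_N\in\R[x]_{2r}$ be nonnegative on $\K$, with $h_i(a_i)\geq1$ and
$\sum_ih_i\leq\gamma$ on $\K$. Then:

{\rm (a)} $\gamma\geq(1-o(1))/E_{r,s}(\rho)$ if $N\gg n^{s-1}$, where
$1\leq s\leq r$.

{\rm (b)} $\gamma\geq(1-o(1))\,r!\,N/(\rho^{2r}n^r)$.
\end{theorem}

\begin{proof}
Let $\xi$ have the uniform law $\sigma$ on the unit sphere, let $R$ be
independent of $\xi$ and uniform on $[0,1]$, and let $\nu$ be the law of $R\xi$.
Take $h\in\R[x]_{2r}$ nonnegative on $\K$, and a unit vector $e$. The average of
$h$ over the orthogonal maps fixing $e$ has the form
\[
\bar h(x)=\sum_{m+2l\leq2r}H_{ml}\,\la e,x\ra^m\|x\|^{2l}.
\]
It is nonnegative on $\K$, agrees with $h$ on the line $\R e$, and has the same
integrals as $h$ for $\sigma$ and $\nu$. With $Z_n:=\sqrt n\,\la e,\xi\ra$,
\[
\int h\,d\nu=\E\,\Big|\sum_{m,l}n^{-m/2}H_{ml}\,R^{m+2l}Z_n^m\Big|.
\]
The right-hand side is a seminorm of the vector $(n^{-m/2}H_{ml})$, whose length
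does not depend on $n$. As $Z_n$ converges to a standard Gaussian, in law and
with all moments, these seminorms converge to a norm. The convergence is
pointwise, hence uniform on compact sets. So for large $n$,
\begin{equation}\label{coef}
|H_{ml}|\leq C\,n^{m/2}\int h\,d\nu,
\end{equation}
with $C$ depending only on $r$.

(a) Some $i$ satisfies $\int h_i\,d\nu\leq\gamma/(N-1)$. Put $e:=a_i/\|a_i\|$
and $p_n(t):=h_i(te)/\gamma$. Then $0\leq p_n\leq1$ on $[-1,1]$ and
$p_n(\|a_i\|)\geq1/\gamma$. By (\ref{coef}), the coefficients of
$1,t,\ldots,t^{2s-2}$ in $p_n$ are $O(n^{s-1}/N)=o(1)$. So every limit point $p$
of the bounded sequence $(p_n)$ is divisible by $t^{2s-1}$, and then by $t^{2s}$
because $p\geq0$ near $0$. Lemma \ref{even}(b) gives
$\limsup1/\gamma\leq E_{r,s}(\rho)$.

(b) Let $\omega$ be the monic orthogonal polynomial of degree $r$ for the law of
$\la e,\xi\ra$. The monic Hermite polynomial of degree $r$ has squared norm
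$r!$, so by convergence of moments
$\E\,\omega(\la e,\xi\ra)^2=(1+o(1))\,r!/n^r$. On the unit sphere,
$\bar h(x)=H(\la e,x\ra)$ for a polynomial $H\geq0$ on $[-1,1]$ whose
coefficient of $t^{2r}$ is $H_{2r,0}$. The polynomial $H-H_{2r,0}\,\omega^2$ has
degree at most $2r-1$ and is nonnegative at the zeros of $\omega$. By Gauss
quadrature its mean is nonnegative, that is,
$H_{2r,0}\leq(1+o(1))(n^r/r!)\int h\,d\sigma$. We bound the other coefficients
by (\ref{coef}) and take $h=h_i$, $e=a_i/\|a_i\|$. Uniformly in $i$,
\[
1\leq h_i(a_i)\leq(1+o(1))\frac{\rho^{2r}n^r}{r!}\int h_i\,d\sigma
+O(n^{r-1/2})\int h_i\,d\nu .
\]
Summing over $i$ proves (b).
\end{proof}

\section{Certificates of exactness}\label{sec-cert}

In this section $r\geq1$, the centres are at mutual distances at least
$\Delta>0$, and
\[
c_1=c/\tau,\qquad\tau\geq1,\qquad c_i\geq c\quad(i=2,\ldots,N).
\]
We write $d_i:=\|x-a_i\|^2$ and, when a point $z\in\K$ is given,
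$\delta:=\|x-z\|^2$.

\subsection{From peaks to certificates}

\begin{lemma}\label{locate}
One has $\tau/c\leq f^*\leq\tau/c+4N/\Delta^2$. If $\tau\geq1+\varepsilon$ and
$Nc$ is small enough in terms of $\varepsilon>0$ and $\Delta$, then every global
maximizer $z$ satisfies $\|z-a_1\|\leq c_1/4$, $q_1(z)\leq2c_1$, and
$\|z-a_i\|\geq\Delta/2$ for $i\geq2$.
\end{lemma}

\begin{proof}
At most one centre is at distance less than $\Delta/2$ from a given point, and
each other centre contributes at most $4/\Delta^2$ to $f$. This gives the first
claim. If $\|z-a_1\|\geq\Delta/2$ then $f(z)\leq1/c+4N/\Delta^2<\tau/c$. So a
maximizer has $\|z-a_1\|<\Delta/2$, and $\|z-a_i\|\geq\Delta/2$ for $i\geq2$.
Then $1/q_1(z)\geq1/c_1-4N/\Delta^2\geq1/(2c_1)$. For $i\geq2$ the gradient of
$1/q_i$ at $z$ has norm at most $16/\Delta^3$. From
$\la\nabla f(z),a_1-z\ra\leq0$ we get $2\|z-a_1\|/q_1(z)^2\leq16N/\Delta^3$.
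Hence $\|z-a_1\|\leq32Nc_1^2/\Delta^3\leq c_1/4$.
\end{proof}

A polynomial of low degree cannot approximate a narrow foxhole. It does not have
to: it is enough to cover the foxholes by wide peaks with little overlap.

\begin{definition}
A $(T,\Lambda)$-system of peaks avoiding $z\in\K$ is a family
$u_2,\ldots,u_N\in Q_r$, with sum $U$, such that
\[
u_i+\Lambda d_i\succeq_r1\quad(i=2,\ldots,N),\qquad
U\preceq_rT,\qquad U\preceq_r\Lambda\delta .
\]
\end{definition}

\begin{theorem}\label{cert}
{\rm (a)} If there is a $(T,\Lambda)$-system of peaks avoiding $a_1$, then
\[
c\,f_k^*\leq\max(\tau,\,T+c\Lambda)+Nc\Lambda .
\]

{\rm (b)} Let $\varepsilon,M>0$ and $\tau\geq1+\varepsilon$, and let $Nc$ be
small enough in terms of $\varepsilon,M,\Delta$. Suppose that there is a
$(T,\Lambda)$-system of peaks avoiding a global maximizer $z$, with
$(1+\varepsilon)T\leq\tau$ and $\Lambda\leq M\tau$. Then $f_k^*=f^*$, the
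maximizer is unique, and every optimal solution of (\ref{primal}) satisfies
$L_1(x)/L_1(1)=z$.
\end{theorem}

\begin{proof}
(a) For $i\geq2$ let $h_i:=u_i/c+\Lambda$. Then
$q_ih_i\succeq_ku_i+\Lambda d_i\succeq_r1$. Let
$\gamma':=\max(\tau/c,\,T/c+\Lambda)$ and $h_1:=\gamma'-U/c$. Since
$\delta=d_1$,
\[
q_1h_1=d_1h_1+c_1h_1\succeq_k
d_1(\gamma'-T/c)+c_1(\gamma'-\Lambda d_1/c)\succeq_1c_1\gamma'\geq1 .
\]
So $(h_i)$ is feasible for (\ref{dual}), with value $\gamma'+(N-1)\Lambda$.

(b) Let $\eta:=\varepsilon/2$, and let $C$ denote constants that depend only on
$\varepsilon,M,\Delta$. For $i=1,\ldots,N$ put
\[
v_i:=1/q_i(z),\qquad\ell_i:=q_i-\delta,\qquad m_i:=2v_i-v_i^2\ell_i .
\]
The affine functions $\ell_i$ and $m_i$ are the tangents at $z$ of $q_i$ and
$1/q_i$.

We first treat an index $i\geq2$. With $g:=v_i\la x-z,a_i-z\ra$ one has the
identities
\begin{equation}\label{ident}
1-q_im_i=(1-v_iq_i)^2-v_i^2q_i\delta,\qquad
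1-v_iq_i=g-v_i\la x-z,x-a_i\ra .
\end{equation}
Let $D:=\|a_i-z\|\geq\Delta/2$, so that $v_i=1/(D^2+c_i)$. By (Q4),
\[
g^2\preceq_1C\delta,\qquad v_i^2\la x-z,x-a_i\ra^2\preceq_2Cq_i\delta .
\]
Moreover $g=v_iD^2+v_i\la x-a_i,a_i-z\ra$, so (Q4) also gives
\[
g^2\preceq_1(c_i+d_i)\,v_i^2(D^4/c_i+D^2)=q_i\,v_iD^2/c_i\preceq_1q_i/c .
\]
Multiplying $1\preceq_ru_i+\Lambda d_i$ by $g^2$ and using both bounds on $g^2$,
we obtain $g^2\preceq_kq_i(u_i/c+C\Lambda\delta)$. Then by (\ref{ident}),
\[
1-q_im_i\preceq_2(1+\eta)g^2+(1+\eta^{-1})v_i^2\la x-z,x-a_i\ra^2
\preceq_kq_i\big((1+\eta)u_i/c+B\delta\big),
\]
with $B=C\tau$. Therefore $q_ih_i-1\in Q_k$ for
\[
h_i:=m_i+B\delta+(1+\eta)u_i/c\ \in\R[x]_{2r}.
\]

It remains to treat $h_1:=f^*-\sum_{i\geq2}h_i$, which we bound from below in
two ways. First, $f^*\geq\tau/c$, and on $\K$ one has $\delta\leq4$ and
$m_i\leq C$ for $i\geq2$. So for small $Nc$,
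\begin{equation}\label{far}
h_1\succeq_r\frac\tau c-CN\tau-(1+\eta)\frac Tc\geq\frac{\varepsilon'}{c_1},
\qquad\varepsilon':=\frac{\varepsilon}{4(1+\varepsilon)} .
\end{equation}
Second, $\sum_{i=1}^Nm_i\leq f^*$ on $\K$, by first-order optimality of $z$ on
the convex set $\K$. With (Q2), $U\preceq_r\Lambda\delta$ and $Nc\leq1$, this
gives
\begin{equation}\label{near}
h_1\succeq_rm_1-\big(NB+(1+\eta)\Lambda/c\big)\delta
\succeq_1m_1-(C/c_1)\,\delta .
\end{equation}
Now $\ell_1=q_1(z)+2\la z-a_1,x-z\ra$. By Lemma \ref{locate},
$0\leq\ell_1\leq3c_1$ on $\K$, so $0\preceq_1\ell_1\preceq_13c_1$. By the same
lemma,
\[
\ell_1m_1-1=-(1-v_1\ell_1)^2=-4v_1^2\la z-a_1,x-z\ra^2\succeq_1-\delta .
\]
Multiply (\ref{far}) by $\delta$ and (\ref{near}) by $\ell_1$, and add. As
$q_1=\delta+\ell_1$ and $c_1$ is small,
\[
q_1h_1-1\succeq_k(\varepsilon'/c_1-1-3C)\,\delta\succeq_1\delta .
\]
Thus $(h_i)$ is feasible for (\ref{dual}) with value $f^*$, and $f_k^*=f^*$.
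Also $f^*-f\geq\delta/q_1$ on $\K$, so $z$ is the only maximizer. If $(L_i)$ is
optimal for (\ref{primal}), then $0=\sum_iL_i(q_ih_i-1)\geq L_1(\delta)\geq0$.
By Cauchy--Schwarz $L_1(x-z)=0$, and $1=L_1(q_1)=q_1(z)L_1(1)$ shows that
$L_1(1)>0$.
\end{proof}

\subsection{Construction of peaks}

Fix $1\leq s\leq r$. Let $\phi(x)$ be the vector with entries
$\sqrt{s!}\,\prod_{l\in I}x_l$, where $I$ runs over the subsets of
$\{1,\ldots,n\}$ of size $s$. For every $a\in\K$,
\begin{equation}\label{phi}
\|\phi(x)\|^2\preceq_s\|x\|^{2s},\qquad
\|\phi(x)-\phi(a)\|^2\preceq_ss^2\|x-a\|^2 .
\end{equation}
Indeed, $\phi(x)$ is the image of $x^{\otimes s}$ under a linear contraction.
Moreover $x^{\otimes s}-a^{\otimes s}$ is the sum of the $s$ vectors
$V_l=x^{\otimes l}\otimes(x-a)\otimes a^{\otimes(s-1-l)}$, which satisfy
$\|\sum_lV_l\|^2\preceq_ss\sum_l\|V_l\|^2$ and $\|V_l\|^2\preceq_s\|x-a\|^2$.

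Given $z\in\K$, let $\Pi$ be the orthogonal projection onto $\phi(z)^\perp$.

\begin{lemma}\label{peaks}
Let $P$ be admissible, with $P(\|a_i\|^2)\geq p_0>0$ for $i\geq2$, and let
$\eta>0$. Suppose that vectors $b_2,\ldots,b_N$ satisfy
\begin{equation}\label{vectors}
\Big\|\sum_ib_ib_i^T\Big\|\leq T_0,\qquad
\la b_i,\Pi\phi(a_i)\ra^2P(\|a_i\|^2)\geq1\quad(i=2,\ldots,N),
\end{equation}
where the matrix norm is the operator norm. Then the polynomials
\[
u_i:=(1+\eta)\,\la b_i,\Pi\phi(x)\ra^2\,P(\|x\|^2)
\]
form a $((1+\eta)T_0,\,CT_0)$-system of peaks avoiding $z$, where $C$ depends
only on $r,P,p_0,\eta$.
\end{lemma}

\begin{proof}
Write $\psi_i:=\la b_i,\Pi\phi(x)\ra$ and $\tilde P:=P(\|x\|^2)$. By (Q3),
$0\preceq_{r-s}\tilde P\preceq_{r-s}C$ and $\|x\|^{2s}\tilde P\preceq_r1$. In
particular $u_i\in Q_r$. We have $\sum_i\psi_i^2\preceq_sT_0\|\Pi\phi(x)\|^2$
and $\Pi\phi(x)=\Pi(\phi(x)-\phi(z))$. So the two inequalities (\ref{phi}) give
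the two bounds on $U$.

Let $\theta:=(1+\eta)^{-1/2}$. By (Q4),
$\psi_i(a_i)^2\preceq_s\psi_i^2/\theta+(\psi_i-\psi_i(a_i))^2/(1-\theta)$. Since
$\|b_i\|^2\leq T_0$, (\ref{phi}) gives
$\psi_i^2\succeq_s\theta\psi_i(a_i)^2-CT_0d_i$, and hence
\begin{equation}\label{step}
\psi_i^2\tilde P\succeq_r\theta\psi_i(a_i)^2\tilde P-CT_0d_i .
\end{equation}
We claim that $\tilde P\succeq_r\theta\tilde P(a_i)-Cd_i$. If $s=r$ then $P$ is
constant and this is clear. Otherwise $r\geq2$. As $P$ is Lipschitz on $[0,1]$
and $\tilde P(a_i)\geq p_0$, one has
$P(y)\geq\theta\tilde P(a_i)-C(y-\|a_i\|^2)^2$ on $[0,1]$. The claim follows
from (Q3) and
\[
(\|x\|^2-\|a_i\|^2)^2\preceq_2\|x+a_i\|^2d_i\preceq_24d_i .
\]
Insert the claim in (\ref{step}) and use $\psi_i(a_i)^2\leq T_0$. This gives
$\psi_i^2\tilde P\succeq_r\theta^2-CT_0d_i$, which is the remaining condition.
\end{proof}

The vectors $b_i$ will come from the pretty good measurement \cite{hw}. Let
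$w_i$ be vectors with Gram matrix $G$. Put $S:=\sum_iw_iw_i^T$ and
$\hat w_i:=S^{-1/2}w_i$, the inverse being taken on the range of $S$. Then
\begin{equation}\label{pgm}
\Big\|\sum_i\hat w_i\hat w_i^T\Big\|\leq1,\qquad
\la\hat w_i,w_i\ra=(G^{1/2})_{ii},\qquad
\big((G^{1/2})_{ii}\big)^2\geq\frac{G_{ii}^3}{\sum_jG_{ij}^2}.
\end{equation}
The first two statements follow from the singular value decomposition. The third
is in \cite[Section 2.2]{montanaro}. It is H\"older's inequality for
$\lambda=(\lambda^{1/2})^{2/3}(\lambda^2)^{1/3}$ and the spectral measure of $G$
at the $i$th coordinate vector.

\section{Random foxholes}\label{sec-random}

From now on $n\to\infty$, and $N,c,\tau$ are deterministic functions of $n$. An
event holds {\it with high probability} if its probability tends to 1. For
random quantities, $o(\cdot)$ is meant in probability, uniformly in the index
$i$.

\begin{assumption}\label{ass}
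{\rm (a)} $N\to\infty$, and $N$ is bounded by a power of $n$.

{\rm (b)} $c_1=c/\tau$ and $c_2=\cdots=c_N=c$, where $\tau\geq1$ and $Nc\to0$.

{\rm (c)} The centres are independent, with a common law on $\K$ that is
invariant under permutations and sign changes of the coordinates. For a fixed
$\rho\in(0,1]$ one has $\|a_i\|=\rho+o(1)$, and
$\max_i\|a_i\|_\infty\leq n^{-1/3}$ with high probability.
\end{assumption}

The condition $Nc\to0$ says that the depth of a foxhole dominates the tails of
all the others. There is no lower bound on $c$. By standard tail bounds, (c)
holds in the {\it ball model}, where the centres are uniform in $\rho\K$. It
also holds, with $\rho=1/\sqrt3$, in the {\it box model}, where they are uniform
in the inscribed cube $[-n^{-1/2},n^{-1/2}]^n$.

\subsection{Thresholds for exactness}

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, fix $r\geq1$ and let $k=r+1$. Define
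\[
\Theta:=\left\{\begin{array}{ll}
1/E_{r,s}(\rho)&\mbox{if }n^{s-1}\ll N\ll n^s\mbox{ for some }s\in\{1,\ldots,r\},\\[3pt]
r!\,N/(\rho^{2r}n^r)&\mbox{if }N\gg n^r.
\end{array}\right.
\]
In either case:

{\rm (a)} $f_k^*/f^*=(1+o(1))\max(1,\Theta/\tau)$. In particular, if
$\limsup\tau/\Theta<1$ then $f_k^*>f^*$ with high probability.

{\rm (b)} If $\liminf\tau/\Theta>1$, then with high probability $f_k^*=f^*$, the
global maximizer is unique, and it equals $L_1(x)/L_1(1)$ for every optimal
solution of (\ref{primal}). This remains true for arbitrary
$c_2,\ldots,c_N\geq c$.
\end{theorem}

\begin{proof}
In the second case put $s:=r$. Let $\alpha:=s!\,N/n^s$. Then in both cases
\[
\Theta=(1+o(1))\,\frac{1+\alpha}{E_{r,s}(\rho)},
\]
and $\Theta\geq1$ for large $n$.

We first estimate $G_{ij}:=\la\phi(a_i),\phi(a_j)\ra$. For $i\neq j$, apply
Hoeffding's inequality to the signs of the coordinates of $a_i$. Given $a_j$
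with $\|a_j\|_\infty\leq n^{-1/3}$, the probability that
$|\la a_i,a_j\ra|>n^{-1/4}$ is at most $2\exp(-n^{1/6}/2)$. So with high
probability all these inner products are at most $n^{-1/4}$ in absolute value,
and Section \ref{sec-cert} applies with $\Delta=\rho$. For $a,b\in\K$, the
difference $\la a,b\ra^s-\la\phi(a),\phi(b)\ra$ consists of the terms of
$(\sum_la_lb_l)^s$ with a repeated index, so its absolute value is at most
$\binom s2\|a\|_\infty^2$. Hence, with high probability,
\begin{equation}\label{entries}
G_{ii}=\rho^{2s}+o(1),\qquad|G_{ij}|\leq2n^{-1/4}\quad(i\neq j).
\end{equation}
By the invariance of the law, $\E\,\phi(a_j)\phi(a_j)^T$ is a multiple of the
identity of size $\binom ns$. Its trace is at most
$\E\|a_j\|^{2s}=\rho^{2s}+o(1)$. Given $a_i$ with $\|a_i\|=\rho+o(1)$, the
variables $\min(G_{ij}^2,4n^{-1/2})$, $j\neq i$, are therefore independent, and
their sum has mean at most $(\rho^{4s}+o(1))\alpha$. For fixed $\eta>0$,
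Bernstein's inequality shows that the sum exceeds its mean by $\eta(1+\alpha)$
with probability at most $\exp(-\sqrt n/C_\eta)$. A union bound and
(\ref{entries}) give
\begin{equation}\label{rows}
\sum_{j=1}^NG_{ij}^2\leq(1+o(1))\,\rho^{4s}(1+\alpha).
\end{equation}

We next construct the peaks. The estimates are uniform over all $z\in\K$ with
$\|z-a_1\|\leq1/N$, so $z$ may depend on the centres. For $i\geq2$ let
$\beta_i:=\la\phi(a_i),\phi(z)\ra/\|\phi(z)\|$. By (\ref{phi}) and
(\ref{entries}), $|\beta_i|\leq C(|G_{i1}|+1/N)$. So $\beta_i=o(1)$, and
$\sum_i\beta_i^2\leq C(1+\alpha)$ by (\ref{rows}). The vectors
$w_i:=\Pi\phi(a_i)$, $i\geq2$, have Gram matrix $(G_{ij}-\beta_i\beta_j)$. Each
row of $(\beta_i\beta_j)$ has norm $o(\sqrt{1+\alpha})$. So this Gram matrix
still has diagonal entries $\rho^{2s}+o(1)$ and still satisfies (\ref{rows}). By
(\ref{pgm}),
\[
\la\hat w_i,\Pi\phi(a_i)\ra^2\geq(1-o(1))\,\frac{\rho^{2s}}{1+\alpha}.
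\]
Let $P$ attain $E_{r,s}(\rho)$. Then $P(\|a_i\|^2)=P(\rho^2)+o(1)$ and
$P(\rho^2)\geq1$. So $b_i:=\sqrt{T_0}\,\hat w_i$ satisfies (\ref{vectors}) with
\begin{equation}\label{T0}
T_0=(1+o(1))\,\frac{1+\alpha}{E_{r,s}(\rho)} .
\end{equation}
By Lemma \ref{peaks}, for each fixed $\eta>0$ there is, with high probability, a
$((1+2\eta)\Theta,\,C_\eta\Theta)$-system of peaks avoiding each such $z$.

For (a), take $z=a_1$. Since $Nc\to0$ and $\eta$ is arbitrary, Theorem
\ref{cert}(a) gives $cf_k^*\leq(1+o(1))\max(\tau,\Theta)$. Conversely, let
$(h_i)$ be optimal for (\ref{dual}). Theorem \ref{lower}, applied to
$ch_2,\ldots,ch_N$, gives $cf_k^*\geq(1-o(1))\Theta$. Finally
$cf_k^*\geq cf^*=\tau+o(1)$ by Lemma \ref{locate}.

For (b), choose $\varepsilon,\eta>0$ with
$\tau\geq(1+\varepsilon)(1+2\eta)\Theta$ for large $n$. By Lemma \ref{locate}, a
global maximizer $z$ satisfies $\|z-a_1\|\leq c_1/4\leq1/N$. So Theorem
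\ref{cert}(b) applies with $M=C_\eta$. This argument uses only $c_i\geq c$ for
$i\geq2$.
\end{proof}

Theorem \ref{lower} uses neither randomness nor sums of squares. So in both
regimes, no placement of the centres at radius $\rho$ gives an asymptotically
smaller $f_k^*$ than a random one. Nor would the threshold move if $Q_k$ were
replaced in (\ref{dual}) by the cone of all polynomials nonnegative on $\K$. The
whole loss comes from matching only finitely many moments of the $N$ measures.

\subsection{The least exact order}

\begin{corollary}\label{order}
Let Assumption \ref{ass} hold with a fixed $\tau>1$, and let
$n^{s-1}\ll N\ll n^s$ for a fixed integer $s\geq1$. Define
\[
r_s:=\min\{r\geq s\::\:\tau E_{r,s}(\rho)>1\}.
\]

{\rm (a)} If $\tau E_{r,s}(\rho)\neq1$ for all $r\geq s$, then with high
probability the least exact order is $r_s+1$.

{\rm (b)} If $\rho=1$ then $r_s=s$. In general $r_s$ is finite, and
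$r_s/s\to1/\rho$ as $s\to\infty$.
\end{corollary}

\begin{proof}
(a) At order 1 the $h_i$ are constants, so $f_1^*=\sum_i1/c_i>f^*$. For
$1\leq r<s$ we have $N\gg n^r$, so $\Theta\to\infty$. For $s\leq r<r_s$ we have
$\Theta>\tau$, and for $r=r_s$ we have $\Theta<\tau$. Apply Theorem \ref{main}
to these finitely many values of $r$.

(b) As $E_{s,s}(1)=1$, we may assume $\rho<1$. For $0<\theta<1$, a polynomial
$\sum_{j=l}^mp_jy^j$ with $l\geq\theta m$ is called incomplete of type $\theta$.
We use two known results. By Lorentz \cite{lorentz}, a sequence of such
polynomials with $m\to\infty$ that is uniformly bounded on $[0,1]$ tends to zero
on $[0,\theta^2)$. By Saff and Varga \cite{sv}, every continuous function on
$[0,1]$ that vanishes on $[0,\theta^2]$ is a uniform limit of such polynomials.

If $\theta>\rho$, the first result gives
$\max_{s\leq r\leq s/\theta}E_{r,s}(\rho)\to0$. So $r_s>s/\theta$ for large $s$.
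If $\theta<\rho$, apply the second result to a tent function supported on
$[\theta^2,\rho^2]$. After normalization we get $p=\sum_{j=l}^mp_jy^j$ with
$l\geq\theta m>0$, such that $\max_{[0,1]}|p|=1$ is attained in $[0,\rho^2]$.
Put $j:=\lceil s/(2l)\rceil$. Lemma \ref{even}(a), applied to $p^{2j}/y^s$,
gives $E_{2jm,s}(\rho)=1$. Hence $r_s\leq2jm\leq s/\theta+2m$ for every $s$.
\end{proof}

\subsection{The second relaxation in the proportional regime}

For $k=2$, Theorem \ref{main} leaves out the case where $N$ is proportional to
$n$. For $\alpha>0$ put $\lambda_\pm:=(1\pm\sqrt\alpha)^2$, and let
\[
\kappa_\alpha:=\frac1{2\pi\alpha}\int_{\lambda_-}^{\lambda_+}
\sqrt{\frac{(\lambda_+-\lambda)(\lambda-\lambda_-)}{\lambda}}\;d\lambda
\]
be the mean of $\sqrt\lambda$ under the Marchenko--Pastur law of ratio $\alpha$.
The same constant occurs in the discrimination of random quantum states
\cite{montanaro}.

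\begin{theorem}\label{two}
Let Assumption \ref{ass} hold, in the ball model or the box model, and let
$N/n\to\alpha\in(0,\infty)$. Then statements (a) and (b) of Theorem \ref{main}
hold for $k=2$ with $\Theta:=(\rho\kappa_\alpha)^{-2}$.
\end{theorem}

\begin{proof}
Here $r=s=1$, $\phi(x)=x$ and $P=1$, and $\Theta\geq1$ by Jensen's inequality.
Let $G$ be the Gram matrix of $a_2,\ldots,a_N$ and $S:=\sum_{i\geq2}a_ia_i^T$.
We first show that
\begin{equation}\label{diag}
(G^{1/2})_{ii}=\rho\kappa_\alpha+o(1).
\end{equation}
In the box model the coordinates of $\sqrt n\,a_i$ are independent, centred and
bounded, with variance $\rho^2$. In the ball model $\sqrt n\,a_i$ can be
realized as $1+o(1)$ times a Gaussian vector with covariance $\rho^2I$. Fix
$t>0$ and let $R_i:=(S-a_ia_i^T+tI)^{-1}$. By the Sherman--Morrison formula,
\[
\big(G(G+tI)^{-1}\big)_{ii}=a_i^T(S+tI)^{-1}a_i
=\frac{a_i^TR_ia_i}{1+a_i^TR_ia_i}.
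\]
The matrix $R_i$ is independent of $a_i$ and has norm at most $1/t$. So the
Hanson--Wright inequality \cite{rv} and a union bound give
$a_i^TR_ia_i=(\rho^2/n)\,\tr R_i+o(1)$. Also
$|\tr R_i-\tr(S+tI)^{-1}|\leq1/t$. Hence the diagonal entries of $G(G+tI)^{-1}$
differ from one another by $o(1)$. They lie in $[0,\min(1,1/t)]$, and
\[
G^{1/2}=\frac1\pi\int_0^\infty G(G+tI)^{-1}\,\frac{dt}{\sqrt t}.
\]
By dominated convergence, the expected largest difference between diagonal
entries of $G^{1/2}$ tends to zero. The spectral distribution of $G/\rho^2$
converges to the Marchenko--Pastur law \cite{mp} and has bounded mean, so the
average of these entries tends to $\rho\kappa_\alpha$. This proves (\ref{diag}).

Let $\hat a_i:=S^{-1/2}a_i$, and let $z$ and $\beta_i$ be as in the proof of
Theorem \ref{main}. By (\ref{pgm}), $\|\hat a_i\|\leq1$ and
$\la\hat a_i,\Pi a_i\ra\geq(G^{1/2})_{ii}-|\beta_i|=\rho\kappa_\alpha-o(1)$. So
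$b_i:=\sqrt{T_0}\,\hat a_i$ satisfies (\ref{vectors}) with $T_0=(1+o(1))\Theta$.
Statement (b) and the upper bound in (a) follow as before.

For the lower bound, fix $\eta\in(0,1)$ and let $X:=S^{1/2}/\tr S^{1/2}$. Define
a linear functional $L$ on $\R[x]_2$ by $L(1)=1$, $L(x)=0$ and
$L(xx^T)=(1-\eta)X$. Each $a_i$, $i\geq2$, lies in the range of $X$. By
(\ref{diag}), the pseudoinverse $X^+$ satisfies
\[
a_i^TX^+a_i=(G^{1/2})_{ii}\,\tr G^{1/2}=(1+o(1))N/\Theta .
\]
Put $A:=1+\max_{i\geq2}a_i^TX^+a_i/(1-\eta)$. For affine $\ell$, Cauchy--Schwarz
gives $\ell(a_i)^2\leq A\,L(\ell^2)$. Since $A\to\infty$, also
$1-\|a_i\|^2\leq A\eta=A\,L(1-\|x\|^2)$ with high probability. So
$0\leq h(a_i)\leq A\,L(h)$ for all $h\in Q_1$. By (Q2) this applies to an
optimal solution $(h_i)$ of (\ref{dual}), and summing gives
$(N-1)/c\leq Af_2^*$. Thus $cf_2^*\geq(1-\eta-o(1))\Theta$ for every $\eta$.
\end{proof}

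\section{Examples}\label{sec-ex}

\subsection{Centres in the feasible ball}

Let the centres be uniform in $\K$ and fix $\tau>1$. If
$N=\lfloor n^\theta\rfloor$ with $\theta>0$ not an integer, the least exact
order is $\lceil\theta\rceil+1$ with high probability. If $N=n$, then
$\kappa_1=8/(3\pi)$, and the threshold of the second relaxation is
$9\pi^2/64\approx1.388$.

If $r!\,N/n^r\to\alpha\in(0,\infty)$, estimate (\ref{T0}) and Theorem
\ref{lower} still apply. They show that, with high probability, order $r+1$ is
exact for $\tau>1+\alpha$ and is not exact for $\tau<\alpha$. So the number of
foxholes that this order can handle lies asymptotically between
$(\tau-1)\,n^r/r!$ and $\tau\,n^r/r!$.

\subsection{Centres in a box}

For $s=1$ the extremal problem has the solution
\[
E_{r,1}(\rho)=\sin^2\big(\min(\pi/2,\ r\arcsin\rho)\big).
\]
For the lower bound, use the polynomial $\sin^2(r\arcsin\sqrt y)$ and Lemma
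\ref{even}(a). For the upper bound, let $P$ be admissible and
$g(\theta):=1-2\sin^2\theta\,P(\sin^2\theta)$. This trigonometric polynomial has
degree at most $2r$, and $|g|\leq1=g(0)$. The Bernstein--Szeg\H{o} inequality
$(g')^2\leq4r^2(1-g^2)$ gives $g(\theta)\geq\cos2r\theta$ for
$0\leq2r\theta\leq\pi$.

In the box model, $E_{r,1}=1/3,\ 8/9,\ 1$ for $r=1,2,3$. So for $1\ll N\ll n$,
with high probability:
\begin{center}
\begin{tabular}{c|c|c|c}
depth ratio&$1<\tau<9/8$&$9/8<\tau<3$&$\tau>3$\\\hline
least exact order&4&3&2
\end{tabular}
\end{center}
For $n^{s-1}\ll N\ll n^s$ with $s$ large, the least exact order is about
$\sqrt3\,s$.

\subsection{The radius of the ball constraint}

Enlarging the feasible ball by a factor $R$ divides $\rho$ by $R$. For
$N\gg n^r$ this multiplies the threshold by $R^{2r}$, and for large $s$ it
multiplies the least exact order by about $R$.

With no ball at all, the hierarchy makes no progress on a sum of bounded terms.
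There is still no duality gap, as a Gaussian weight gives strict feasibility.
The dual polynomials are bounded on one side and have a constant sum, so they
are constants. Hence every relaxation optimizes each term separately. This
applies to the unconstrained example in Section 4.2 of \cite{bhl}, where every
relaxation has the exact value $\frac12+\frac12=1$. The larger values in Table 1
there must be an effect of the finite accuracy of the solver.

\section{Conclusion}

On narrow random foxholes in the feasible ball, the relaxation of order $k$
handles a number of terms proportional to $n^{k-1}$, whatever their
conditioning. When the centres lie deeper inside the ball, the least exact order
is read off from a univariate Chebyshev problem. These results are asymptotic,
so they do not decide the two instances computed in \cite{bhl}. They do show
that a drop of the order with the dimension is a systematic feature of the
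method.

We have not found the sharp threshold for $k\geq3$ when $N$ is proportional to
$n^s$ with $1\leq s\leq k-1$. In that case (\ref{T0}) and Theorem \ref{lower}
determine it only up to a constant factor. Wide foxholes, for which $Nc$ does
not tend to zero and the tails shape the landscape, also remain open.

\end{document}
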